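# Projected Newton trust-region methods for diagonally dominant mildly nonlinear equations with box constraints: a dimension-free complexity bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Systems $x=\psi(Bx)$ are studied in which $\|B\|_\infty\le 1$ and $\psi$ maps into a bounded box, each of its components being an arbitrary nonexpansive function of one variable. A trust-region method is proposed that takes one projected Newton step per iteration for a model averaged at the scale of the radius. If the sides of the box have length at most $R$, it reaches residual $\varepsilon$ after $O(\ln^2(2R/\varepsilon))$ linear systems, with an absolute constant. As a further consequence of the analysis, equations $Ax+\varphi(x)=0$ on a bounded box, and the associated variational inequalities, are solved to error $\varepsilon$ with $O(\ln(2\kappa)\ln(2\kappa R/\varepsilon))$ linear systems. Here $A$ is an H-matrix with positive diagonal, $\kappa$ is a condition number of its comparison matrix, and $\varphi$ is any diagonal nondecreasing map. For the same matrices, the projected Newton iteration without averaging and without any acceptance test is shown to converge globally, provided that the box contains a solution and $\varphi$ is the sum of a convex and a concave nondecreasing diagonal $C^1$ map.

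**Keywords** Mildly nonlinear equations · Box constraints · Projected Newton step · Trust-region method · H-matrix · Complexity · Global convergence

**Mathematics Subject Classification** 65H10 · 65K05 · 90C33 · 90C60

## 1 Introduction

This paper is concerned with the cost of solving

$$F(x)=0,\qquad x\in\Omega:=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1}$$

where $l_i<u_i$ for all $i$. The standard methods for (1) spend most of their time on linear systems of Newton type, see [4, 18, 24]. Among eleven solvers compared by Kimiaei [19], the most robust was a nonmonotone trust-region method built on the projected Newton step of Ulbrich [24],

$$d^k=P_{\Omega_k}\big(-F'(x^k)^{-1}F(x^k)\big),\qquad \Omega_k:=\{d\mid x^k+d\in\Omega,\ \|d\|_\infty\le\Delta_k\}.\tag{2}$$

The theory in [19] gives stationarity of accumulation points under safeguards, and fast local convergence. It leaves two questions open. How many linear systems are needed to get from a remote starting point to a solution? And when does the step (2), which need not be a descent direction, converge without a gradient-type safeguard?

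We address both questions for the *mildly nonlinear* maps

$$F(x)=Ax+\varphi(x),\qquad \varphi(x)=(\varphi_1(x_1),\dots,\varphi_n(x_n))^T,\tag{3}$$

where each $\varphi_i$ is nondecreasing and $A$ is an H-matrix with positive diagonal. This means that $A$ becomes strictly row diagonally dominant after a positive scaling of its columns. Nonsingular M-matrices are the main example, and symmetry is not required. Our complexity bounds also cover the variational inequality

$$0\in Ax+\varphi(x)+N_\Omega(x),\tag{4}$$

where $N_\Omega$ is the normal cone and jumps of $\varphi_i$ are filled in by intervals. Problem (4) has a unique solution, which solves (1) whenever (1) is solvable. Monotone discretizations of semilinear elliptic equations, of obstacle problems, and of implicit time steps for Stefan and porous medium equations have this form.

We treat (4) as a special case of

$$G(x):=x-\psi(Bx)=0,\qquad \psi(t)=(\psi_1(t_1),\dots,\psi_n(t_n))^T,\tag{5}$$

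where each $\psi_i:\mathbb R\to[l_i,u_i]$ is nonexpansive, but need not be monotone or differentiable. For the first three results below, let $u_i-l_i\le R<\infty$ and $0<\varepsilon\le R$.

- If $\|B\|_\infty\le1-1/\kappa$, the solution of (5) is found to error $\varepsilon$ with at most $\lceil(8\ln\kappa+20)\ln((2\ln\kappa+5)R/\varepsilon)\rceil$ linear systems (Theorem 1).
- If only $\|B\|_\infty\le1$, then $O(\ln^2(2R/\varepsilon))$ linear systems give $\|G(x)\|_\infty\le\varepsilon$ (Theorem 2). Singular Jacobians and nonisolated solutions are allowed here.
- Problem (4) is solved to error $\varepsilon$ with $O(\ln(2\kappa)\ln(2\kappa R/\varepsilon))$ linear systems, where $\kappa=\kappa(A)$ is defined in (7) below (Corollary 1). The bound does not depend on $\varphi$, and it depends on $n$ only through $\kappa(A)$.
- Suppose that (1), (3) is solvable and that each $\varphi_i$ is the sum of a convex and a concave nondecreasing $C^1$ function. Then the iteration $x^{k+1}=x^k+d^k$ with the step (2) converges to the solution from every $x^0\in\Omega$, for all radii with $\sum_k\Delta_k=\infty$ (Theorem 5).

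To our knowledge, the third result is new even for linear complementarity problems with a symmetric M-matrix. Pivoting methods solve linear complementarity problems with an M-matrix or an H-matrix with positive diagonal by $O(n)$ linear systems [8, 23]. Interior-point methods need $O(\sqrt n\ln(1/\varepsilon))$ systems in the monotone case [20]. Vladu [25] reduced this to $n^{1/3}$, up to logarithms, for symmetric M-matrices. The bound of Burke and Xu [6] for a smoothing method grows quadratically with a condition measure.

Nearly linear running time was obtained for graph Laplacians with sign constraints in [11], and almost linear time for a class of separable convex flow problems in [10]. Both works use specialized graph algorithms. For arbitrary $\ell_\infty$-contractions there are now polynomial bounds on the number of evaluations [12] and on the running time (see the exposition [15]), and these bounds grow with $n$.

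The fourth result should be compared with the Newton–Baluev theorem [22, 13.3.7], which assumes that $F$ is convex and $F'(x)^{-1}\ge0$. Related monotonicity arguments appear in [17] for active-set methods and in [7], where nonconvex mildly nonlinear systems are handled by two nested Newton iterations.

Several ingredients of our analysis are known. Smoothing by convolution, followed by Newton continuation, goes back to Chen and Mangasarian [9] and others. Stability of Hessians on $\ell_\infty$-balls was exploited in [2, 13], and a related condition was introduced in [3]. Our linearization estimate is affine invariant in the sense of [14]. The new point is that an exponential kernel makes the linearization error in each row proportional to the excess of diagonal dominance *in that row*. The inverse Jacobian then cannot amplify this error, however large its norm is.

Section 2 states the method, and Sect. 3 proves the complexity bounds. Section 4 adds a residual-based radius that gives fast local convergence. The step (2) itself is analysed in Sect. 5, and Sect. 6 contains some final remarks.

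*Notation:* From now on, $\|\cdot\|$ is the maximum norm or the induced matrix norm. Inequalities and absolute values of vectors and matrices are taken componentwise, and $\mathbf 1:=(1,\dots,1)^T$. The projection $P_X$ onto a box $X$ acts componentwise, so it is nonexpansive in $\|\cdot\|$. Constants hidden in complexity bounds are absolute, and arithmetic is exact.

## 2 Trust-region algorithm

We describe the problem class in Sect. 2.1, the model in Sect. 2.2, and the method in Sect. 2.3.

### 2.1 Problem class

**Assumption 1**

(a) We have $u_i-l_i\le R<\infty$ for all $i$, and each $\psi_i:\mathbb R\to[l_i,u_i]$ satisfies $|\psi_i(s)-\psi_i(t)|\le|s-t|$ for all $s,t$.

(b) We have $\|B\|\le1-1/\kappa$ for a given number $\kappa\ge1$.

Throughout, we put
$$L:=2+\ln\kappa .$$
Under Assumption 1, the map $x\mapsto\psi(Bx)$ is a contraction with values in $\Omega$. Hence $G$ has a unique zero $x^*\in\Omega$, and

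$$\tfrac12\|G(x)\|\le\|x-x^*\|\le\kappa\|G(x)\|\qquad\forall x\in\mathbb R^n.\tag{6}$$

Given (b), boundedness of $\psi$ is no real restriction. Estimate (6) holds for all nonexpansive $\psi_i$ and provides a bounded box containing $x^*$. Composing $\psi$ with the projection onto this box does not change $x^*$.

To write (4) in the form (5), let $\Lambda:=\operatorname{diag}(a_{11},\dots,a_{nn})$ and $B:=I-\Lambda^{-1}A$. Let $\psi_i(t)$ be the unique $s\in[l_i,u_i]$ with
$$t\in s+\varphi_i(s)/a_{ii}+N_{[l_i,u_i]}(s).$$
As the resolvent of a maximal monotone graph, $\psi_i$ is nondecreasing and nonexpansive. Dividing row $i$ of (4) by $a_{ii}$ shows that (4) is equivalent to $x=\psi(Bx)$.

The matrix $A$ is an H-matrix exactly when the spectral radius of $|B|$ is less than one. In this case, we define

$$\langle A\rangle:=\Lambda(I-|B|),\qquad w:=(I-|B|)^{-1}\mathbf 1\ge\mathbf 1,\qquad\kappa(A):=\|w\|.\tag{7}$$

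Here $\langle A\rangle$ is the comparison matrix. For an M-matrix, we have $\langle A\rangle=A$ and $\kappa(A)\le\|A\|\,\|A^{-1}\|$.

### 2.2 Averaged model

For a radius $\Delta>0$, let

$$p_i(t,\Delta):=\frac12\int_{-\infty}^\infty\psi_i(t+\Delta s)\,e^{-|s|}\,ds.\tag{8}$$

If $\psi_i$ is piecewise linear and its slope jumps by $c_j$ at $t_j$, then

$$p_i(t,\Delta)=\psi_i(t)+\frac\Delta2\sum_jc_j\,e^{-|t-t_j|/\Delta}.\tag{9}$$

Section 3.3 shows that no other integrals ever have to be computed.

The function $p_i(\cdot,\Delta)$ is nonexpansive, takes values in $[l_i,u_i]$, and differs from $\psi_i$ by at most $\Delta$. Since $|\psi_i'|\le1$ almost everywhere, we may differentiate under the integral:

$$\partial_tp_i(t,\Delta)=\frac1{2\Delta}\int\psi_i'(\tau)\,e^{-|t-\tau|/\Delta}d\tau,\qquad \partial_\Delta p_i(t,\Delta)=\frac12\int s\,\psi_i'(t+\Delta s)\,e^{-|s|}ds.\tag{10}$$

Both derivatives are continuous, as the substitution $\tau=t+\Delta s$ shows. We define the model, its Jacobian, and its Newton direction by

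$$G_\Delta(x):=x-p(Bx,\Delta),\qquad J_\Delta(x):=I-SB,\qquad d_\Delta(x):=-J_\Delta(x)^{-1}G_\Delta(x),$$

where $S$ is diagonal with entries $s_i=\partial_tp_i((Bx)_i,\Delta)\in[-1,1]$. Under Assumption 1, we have $\|J_\Delta(x)^{-1}\|\le\kappa$. The model has a unique zero $x(\Delta)\in\Omega$, and (6) holds with $G_\Delta$ and $x(\Delta)$ in place of $G$ and $x^*$.

### 2.3 Algorithm

The method applies the step (2) to the model. Every step is accepted, so no decrease of the residual is enforced.

**Algorithm 1** *(Averaged projected Newton trust-region method)*

- (S.0) Choose $x^0\in\Omega$ and $\varepsilon\ge0$. Set $\Delta_0:=2R$, $\sigma:=1-\frac1{8L+4}$, and $k:=0$.
- (S.1) If $(L+\frac12)\Delta_k\le\varepsilon$ or $G(x^k)=0$: STOP.
- (S.2) Compute $\tilde d^k$ with $\|\tilde d^k-d_{\Delta_k}(x^k)\|\le\frac16\|d_{\Delta_k}(x^k)\|$.
- (S.3) Set $x^{k+1}:=x^k+P_{\Omega_k}(\tilde d^k)$, with $\Omega_k$ from (2).
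- (S.4) Set $\Delta_{k+1}:=\sigma\Delta_k$.
- (S.5) Increase $k$ by one and return to (S.1).

Each iteration needs one linear system, and only a fixed relative accuracy is required for it.

## 3 Global convergence

Section 3.1 collects the basic estimates, Sect. 3.2 derives the complexity bounds, and Sect. 3.3 removes the need to evaluate the integrals (8).

### 3.1 Some technical results

Assumption 1 is in force in this subsection. The first lemma explains the choice of the kernel.

**Lemma 1** *Let $t\in\mathbb R$, $\Delta>0$, and $\mu:=1-|\partial_tp_i(t,\Delta)|$. Then:*

(a) *$|p_i(t+h,\Delta)-p_i(t,\Delta)-\partial_tp_i(t,\Delta)h|\le\mu h^2/\Delta$ whenever $|h|\le\Delta$;*

(b) *$|\partial_\Delta p_i(t,\Delta)|\le\mu\ln\kappa+2/\kappa$.*

*Proof* Replacing $\psi_i$ by $-\psi_i$ if necessary, we may assume that $\partial_tp_i(t,\Delta)\ge0$. The function $q:=1-\psi_i'$ satisfies $0\le q\le2$ almost everywhere. By (10),
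$$m(r):=1-\partial_tp_i(r,\Delta)=\frac1{2\Delta}\int q(\tau)\,e^{-|r-\tau|/\Delta}d\tau,\qquad m(t)=\mu .$$

(a) When $r$ moves from $t$ to $t+h$, the kernel changes by a factor between $e^{-|h|/\Delta}$ and $e^{|h|/\Delta}$. Since $q\ge0$, it follows for $|h|\le\Delta$ that
$$|\partial_tp_i(t+h,\Delta)-\partial_tp_i(t,\Delta)|=|m(t+h)-m(t)|\le(e^{|h|/\Delta}-1)\mu\le\frac{2\mu|h|}\Delta .$$
Integration with respect to $h$ gives (a).

(b) We use (10), the identity $\int se^{-|s|}ds=0$, and the bound $|s|\le\ln\kappa+\max\{|s|-\ln\kappa,0\}$. This gives
$$|\partial_\Delta p_i(t,\Delta)|\le\frac12\int|s|\,q(t+\Delta s)\,e^{-|s|}ds\le\mu\ln\kappa+2\int_{\ln\kappa}^\infty(s-\ln\kappa)e^{-s}ds .$$
The last integral equals $1/\kappa$. □

Errors of this shape are not amplified by the inverse Jacobian.

**Lemma 2** *Let $S=\operatorname{diag}(s_i)$ with $|s_i|\le1$, and let $\alpha,\beta\ge0$. If $|r_i|\le\alpha(1-|s_i|)+\beta/\kappa$ for all $i$, then $\|(I-SB)^{-1}r\|\le\alpha+\beta$.*

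*Proof* Let $y=SBy+r$, and choose $i$ with $|y_i|=\|y\|$. Row $i$ yields
$$(1-|s_i|\,\|B\|)\,\|y\|\le|r_i|.$$
The factor on the left is at least $1-|s_i|$, and it is also at least $1/\kappa$. Dividing by it proves the claim. □

Consequently, the linearized model is accurate on the whole trust region, with a constant that is independent of all data.

**Lemma 3** *If $\|y-x\|\le\Delta$, then*
$$\big\|\,x+d_\Delta(x)-y+J_\Delta(x)^{-1}G_\Delta(y)\,\big\|\le\frac{\|y-x\|^2}\Delta .$$

*Proof* The vector on the left equals $J_\Delta(x)^{-1}r$, where
$$r:=G_\Delta(y)-G_\Delta(x)-J_\Delta(x)(y-x).$$
Up to its sign, $r_i$ is the remainder in Lemma 1(a) for $t=(Bx)_i$ and $h=(B(y-x))_i$. Since $|h|\le\|y-x\|\le\Delta$, we get $|r_i|\le(1-|s_i|)\|y-x\|^2/\Delta$. Now apply Lemma 2 with $\beta=0$. □

The zero of the model moves slowly with the radius.

**Lemma 4** *For $0<\Delta'\le\Delta$, we have*
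$$\|x(\Delta)-x(\Delta')\|\le L(\Delta-\Delta')\qquad\text{and}\qquad\|x(\Delta)-x^*\|\le L\Delta .$$

*Proof* By the implicit function theorem, $x(\cdot)$ is continuously differentiable, and
$$J_\Delta(x(\Delta))\,x'(\Delta)=\partial_\Delta p(Bx(\Delta),\Delta).$$
Lemmas 1(b) and 2 give $\|x'(\Delta)\|\le\ln\kappa+2=L$, which proves the first estimate. Moreover, $\|x(\Delta')-x^*\|\le\kappa\|G_{\Delta'}(x^*)\|\le\kappa\Delta'$. Letting $\Delta'\to0$ proves the second estimate. □

### 3.2 Main global convergence results

**Theorem 1** *Let Assumption 1 hold. Then the iterates of Algorithm 1 lie in $\Omega$ and satisfy*
$$\|x^k-x^*\|\le\big(L+\tfrac12\big)\Delta_k\le(2L+1)\,R\,\sigma^k .$$
*For $0<\varepsilon\le R$, the algorithm stops with $\|x^k-x^*\|\le\varepsilon$ after at most*
$$\Big\lceil(8L+4)\ln\frac{(2L+1)R}\varepsilon\Big\rceil\tag{11}$$
*iterations.*

*Proof* Feasibility follows from (S.3). We show by induction that

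$$\|x^k-x(\Delta_k)\|\le\tfrac12\Delta_k.\tag{12}$$

For $k=0$, this holds because both points lie in $\Omega$ and $\Delta_0=2R$.

Assume (12), and write $\bar x:=x(\Delta_k)$ and $d:=d_{\Delta_k}(x^k)$. Lemma 3 with $y=\bar x$ gives $\|x^k+d-\bar x\|\le\frac14\Delta_k$. Hence $\|d\|\le\frac34\Delta_k$, and (S.2) implies
$$\|x^k+\tilde d^k-\bar x\|\le\tfrac14\Delta_k+\tfrac18\Delta_k=\tfrac38\Delta_k .$$
By (12), the vector $\bar x-x^k$ belongs to the box $\Omega_k$. The projection in (S.3) therefore does not increase the error, so $\|x^{k+1}-\bar x\|\le\frac38\Delta_k$. Lemma 4 now yields
$$\|x^{k+1}-x(\sigma\Delta_k)\|\le\Big(\frac38+\frac L{8L+4}\Big)\Delta_k=\frac\sigma2\Delta_k ,$$
which completes the induction.

Combining (12) with Lemma 4 gives the error bound. The count (11) follows from $\sigma^k\le e^{-k/(8L+4)}$. □

If the goal is a small residual, no condition number is needed at all.

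**Theorem 2** *Let Assumption 1(a) hold, let $\|B\|\le1$, and let $0<\varepsilon\le R$. Then a point $x\in\Omega$ with $\|G(x)\|\le\varepsilon$ can be computed with $O(\ln^2(2R/\varepsilon))$ linear systems, by applying Algorithm 1 to a perturbed problem.*

*Proof* Fix $x^0\in\Omega$, and put
$$\kappa:=2R/\varepsilon,\qquad\tilde B:=(1-1/\kappa)B,\qquad\tilde\psi(t):=\psi(t+Bx^0/\kappa).$$
These data satisfy Assumption 1. The corresponding solution $\tilde x\in\Omega$ obeys
$$\tilde x=\psi\big(B\tilde x+B(x^0-\tilde x)/\kappa\big),$$
so $\|G(\tilde x)\|\le R/\kappa=\varepsilon/2$. By Theorem 1, we obtain $x\in\Omega$ with $\|x-\tilde x\|\le\varepsilon/4$ in $O(\ln^2(2R/\varepsilon))$ iterations. Since $G$ is Lipschitz continuous with constant 2, we get $\|G(x)\|\le\varepsilon$. □

We now return to mildly nonlinear problems.

**Corollary 1** *Let $A$ be an H-matrix with positive diagonal, and let $\kappa:=\kappa(A)$. Let each $\varphi_i:[l_i,u_i]\to\mathbb R$ be nondecreasing, let $u_i-l_i\le R<\infty$, and let $0<\varepsilon\le R$. Then the solution of (4) can be computed to error $\varepsilon$ by solving one linear system with the matrix $\langle A\rangle$ and*
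$$O\big(\ln(2\kappa)\,\ln(2\kappa R/\varepsilon)\big)$$
*linear systems with matrices $A+D$, where $D\ge0$ is diagonal.*

*Proof* Take $B$ and $\psi$ from Sect. 2.1. Compute $w$ from $\langle A\rangle w=\Lambda\mathbf 1$, and let $W:=\operatorname{diag}(w)$. In the variable $W^{-1}x$, the data of (5) become $W^{-1}BW$ and $t\mapsto\psi_i(w_it)/w_i$. They satisfy Assumption 1, because $w\ge\mathbf 1$ and
$$|B|w=w-\mathbf 1\le(1-1/\kappa)w .$$
We apply Theorem 1 with tolerance $\varepsilon/\kappa$, which gives error $\varepsilon$ in the original variable.

Each $\psi_i$ is nondecreasing and nonconstant, so (10) gives $0<s_i\le1$. In the original variable, the Newton matrix is therefore
$$I-SB=S\Lambda^{-1}(A+D),\qquad D:=\Lambda(S^{-1}-I)\ge0.\qquad□$$

For the five-point Dirichlet Laplacian on the unit square with mesh width $h$, one has $\kappa(A)=O(h^{-2})$. The number of linear systems thus grows at most like $\ln^2(1/h)$ under mesh refinement, uniformly over all nonlinearities and all obstacles with $u_i-l_i\le R$.

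### 3.3 Using function values only

**Theorem 3** *Let Assumption 1 hold, let $0<\varepsilon\le R$, and let $B$ have at most $m\ge n$ nonzero entries. Then $x^*$ can be computed to error $\varepsilon$ with $O(L\ln(LR/\varepsilon))$ linear systems, each solved as in (S.2), and $O(L\ln(LR/\varepsilon))$ evaluations of each $\psi_i$. The remaining work is $O(m+nL)$ arithmetic operations and exponentials per system. If $\psi$ comes from (4), evaluations of $\varphi_i$ can replace those of $\psi_i$.*

*Proof* Suppose that we know $x\in\Omega$ with $\|x-x^*\|\le r$. Initially, this holds with $r=R$. We show how to divide $r$ by $2L$. Put $N:=8\lceil L\rceil$, $h:=2r/N$, and $t^*:=Bx^*$.

For each $i$, choose nodes $t_0\le\dots\le t_N$ in one of two ways:

- Subdivide $[(Bx)_i-r,(Bx)_i+r]$ into $N$ equal parts. This interval contains $t_i^*$.
- For problem (4), subdivide $[x_i-r,x_i+r]\cap[l_i,u_i]$ into $N$ equal parts by points $v_0,\dots,v_N$, and set $t_j:=v_j+\varphi_i(v_j)/a_{ii}$. Then $\psi_i(t_j)=v_j$.

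Let $\tilde\psi_i$ be the piecewise linear interpolant of $\psi_i$ at these nodes, continued by constants. It is nonexpansive, and its range is a subinterval of $[l_i,u_i]$ of length at most $2r$. We claim that

$$|\tilde\psi_i(t)-\psi_i(t_i^*)|\le\max\{|t-t_i^*|,\,h\}\qquad\forall t\in\mathbb R.\tag{13}$$

If some node lies between $t$ and $t_i^*$, then (13) follows from the triangle inequality through that node. Otherwise, $t$ and $t_i^*$ lie in the same open interval of the subdivision of $\mathbb R$. If this interval is bounded, the values of $\psi_i$ at both of its ends are within $h$ of $\psi_i(t_i^*)$, and $\tilde\psi_i(t)$ lies between them. An unbounded interval can occur only for the second choice of nodes. Monotonicity and $\psi_i(t_i^*)=x_i^*\in[v_0,v_N]$ then make the left-hand side of (13) zero.

Let $\tilde x=\tilde\psi(B\tilde x)$. By (13),
$$\|\tilde x-x^*\|\le\max\{(1-1/\kappa)\|\tilde x-x^*\|,\,h\},$$
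so $\|\tilde x-x^*\|\le h$. Apply Algorithm 1 to $\tilde\psi$ on the product of the ranges, with side bound $2r$ and tolerance $h$. Sides of length zero do not affect the proof of Theorem 1. The model is given by (9), and (11) bounds the number of iterations by $O(L\ln(2L))$. The resulting point lies in $\Omega$ and is within $2h\le r/(2L)$ of $x^*$.

After $\lceil\ln(R/\varepsilon)/\ln(2L)\rceil$ such stages, the error is at most $\varepsilon$. Summing the costs proves the theorem. □

To bound the total work, we use the following result of Ahmadinejad, Jambulapati, Saberi and Sidford [1]. Let $C\ge0$ have order $n$, at most $m\ge n$ nonzero entries, and spectral radius less than one. Let $K$ bound the $\ell_1$- and $\ell_\infty$-operator norms of $(I-C)^{-1}$. Then a randomized algorithm finds, with high probability, a vector $y$ with $\|(I-C)y-b\|_2\le\eta\|b\|_2$. Its running time is $m$ times a polylogarithmic factor in $n$, $K$, $\|C\|$ and $1/\eta$.

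**Corollary 2** *Under the assumptions of Theorem 3, a randomized algorithm computes $x^*$ to error $\varepsilon$ in expected time $m\cdot\operatorname{polylog}(2n\kappa R/\varepsilon)$. Here an arithmetic operation, an exponential, and an evaluation of one $\psi_i$ each have unit cost.*

*Proof* Consider a Newton system $(I-SB)d=b$, and split $SB=C_+-C_-$ into its positive and negative parts. Following the doubling idea in [16], note that $(d,-d)$ solves
$$(I-C)y=\begin{pmatrix}b\\-b\end{pmatrix},\qquad C:=\begin{pmatrix}C_+&C_-\\C_-&C_+\end{pmatrix}\ge0 .$$
Since $\|C\|\le1-1/\kappa$, we may take $K=2n\kappa$. A relative residual $\eta$ gives an error of at most $\kappa\eta\sqrt{2n}\,\|b\|\le2\kappa\eta\sqrt{2n}\,\|d\|$. Thus $\eta:=1/(12\kappa\sqrt{2n})$ suffices for (S.2). The residual can be checked, so the solver is repeated until it succeeds. The claim now follows from Theorem 3. □

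## 4 Local convergence

Algorithm 1 reduces the radius at a fixed rate. As in [19], we now tie the radius to the residual. A trial radius is accepted when its Newton direction lies well inside the trust region.

**Algorithm 2** *(Adaptive version)* Run Algorithm 1 with $\tilde d^k=d_{\Delta_k}(x^k)$ in (S.2), and with the following update:

- (S.4) Set $\tilde\Delta:=8\kappa\|G(x^{k+1})\|$. If $0<\tilde\Delta<\sigma\Delta_k$ and $\|d_{\tilde\Delta}(x^{k+1})\|\le\frac14\tilde\Delta$, set $\Delta_{k+1}:=\tilde\Delta$. Otherwise, set $\Delta_{k+1}:=\sigma\Delta_k$.

An iteration now needs at most two linear systems. The next lemma justifies the test.

**Lemma 5** *Let Assumption 1 hold. If $\|d_\Delta(x)\|\le\frac14\Delta$, then $\|x-x(\Delta)\|\le\frac12\Delta$.*

*Proof* Let $T(y):=y-J_\Delta(x)^{-1}G_\Delta(y)$. For $\|y-x\|\le\frac12\Delta$, Lemma 3 gives
$$\|T(y)-x\|\le\|d_\Delta(x)\|+\tfrac14\Delta\le\tfrac12\Delta .$$
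By Brouwer's theorem, $T$ has a fixed point in this ball. It is a zero of $G_\Delta$, so it equals $x(\Delta)$. □

**Theorem 4** *Let Assumption 1 hold. Then Theorem 1 remains valid for Algorithm 2. Suppose in addition that $\varepsilon=0$, that the algorithm does not stop, and that each $\psi_i$ is differentiable at $t_i^*:=(Bx^*)_i$. Then $x^k\to x^*$ Q-superlinearly. The rate is Q-quadratic if each $\psi_i$ has a Lipschitz continuous derivative near $t_i^*$.*

*Proof* By Lemma 5, accepting a trial radius preserves (12). Since $\Delta_{k+1}\le\sigma\Delta_k$ always holds, the proof of Theorem 1 applies.

For the local statements, let $J^*:=I-\operatorname{diag}(\psi_i'(t_i^*))B$, and define
$$\omega_i(\tau):=\psi_i(\tau)-\psi_i(t_i^*)-\psi_i'(t_i^*)(\tau-t_i^*),\qquad\bar\omega(r):=\max_i\max_{|\tau-t_i^*|\le r}|\omega_i(\tau)| .$$
Then $\bar\omega(r)\le2r$, and $\bar\omega(r)=o(r)$ as $r\to0$. Dominated convergence shows that
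$$\eta(\Delta):=\frac1{2\Delta}\int\bar\omega\big(\Delta(1+|s|)\big)e^{-|s|}ds\to0\qquad(\Delta\to0).$$
In the Lipschitz case, $\bar\omega(r)/r^2$ is bounded on $(0,\infty)$, so $\eta(\Delta)=O(\Delta)$.

Integration by parts in (10) gives
$$\partial_tp_i(t,\Delta)=\psi_i'(t_i^*)+\frac1{2\Delta}\int\omega_i(t+\Delta s)\operatorname{sign}(s)\,e^{-|s|}ds .$$
Together with (8), this shows for $\|x-x^*\|\le\Delta$ that
$$\|G_\Delta(x)-J^*(x-x^*)\|\le\eta(\Delta)\Delta,\qquad\|J_\Delta(x)-J^*\|\le\eta(\Delta).$$
For such $x$, it follows that

$$\|x+d_\Delta(x)-x^*\|\le2\kappa\,\eta(\Delta)\Delta.\tag{14}$$

Taking $x=x^*$ in the estimate for $G_\Delta$ also gives $\|x(\Delta)-x^*\|\le\kappa\eta(\Delta)\Delta$. By (12), we therefore have $\|x^k-x^*\|\le\Delta_k$ for all large $k$. Thus $x^*-x^k\in\Omega_k$, and (14) yields

$$\|x^{k+1}-x^*\|\le2\kappa\,\eta(\Delta_k)\Delta_k.\tag{15}$$

By (6), the trial radius satisfies
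$$8\|x^{k+1}-x^*\|\le\tilde\Delta\le16\kappa\|x^{k+1}-x^*\| .$$
For large $k$, (15) gives $\tilde\Delta<\sigma\Delta_k$, and (14) gives
$$\|d_{\tilde\Delta}(x^{k+1})\|\le\big(\tfrac18+2\kappa\eta(\tilde\Delta)\big)\tilde\Delta\le\tfrac14\tilde\Delta .$$
Hence the trial radius is eventually always accepted, and then $\Delta_k\le16\kappa\|x^k-x^*\|$. Substituting this into (15) proves both rates. □

## 5 The projected Newton step without averaging

We now study the iteration

$$x^{k+1}=x^k+P_{\Omega_k}\big(-F'(x^k)^{-1}F(x^k)\big),\qquad x^0\in\Omega,\quad\Delta_k\in(0,\infty].\tag{16}$$

It takes the projected Newton step of [19, Algorithm 3] and accepts it every time. In this section, $\Omega$ may be unbounded.

### 5.1 Global convergence

**Assumption 2** We have $F(x)=Ax+g(x)+h(x)$, where $A$ is an H-matrix with positive diagonal. The maps $g$ and $h$ are diagonal, nondecreasing, and continuously differentiable on $\Omega$. Each $g_i$ is convex, and each $h_i$ is concave. Problem (1) has a solution $x^*$.

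Such a splitting $\varphi=g+h$ exists whenever each $\varphi_i$ is a nondecreasing $C^1$ function that is concave to the left of some point $c_i$ and convex to its right. Indeed, take $g_i'(t):=\varphi_i'(\max\{t,c_i\})$. This covers $\sinh t$, as in the Poisson–Boltzmann equation. It also covers the cubic term of the discrete boundary value problem from [21], which is one of the test problems in [19].

Under Assumption 2, the matrix $F'(x)\operatorname{diag}(w)$ is strictly diagonally dominant. Hence the Newton point
$$z(x):=x-F'(x)^{-1}F(x)$$
is defined and continuous on $\Omega$. We write it as the difference of two vectors, each of which decreases along the iteration. The construction is modelled on Bismut's decomposition of a two-obstacle problem [5].

**Lemma 6** *Let Assumption 2 hold. Let $\{x^k\}\subseteq\Omega$ be any sequence such that $x_i^{k+1}$ lies between $x_i^k$ and $z_i(x^k)$ for all $i$ and $k$. Then $\{z(x^k)\}$ converges.*

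*Proof* Write $A=M+Q$, where $Q\ge0$ consists of the positive off-diagonal entries of $A$. Then $M-Q=\langle A\rangle$. For $x\in\Omega$, let $g_x(z):=g(x)+g'(x)(z-x)$, and define $h_x$ in the same way. Consider the affine map on $\mathbb R^{2n}$ given by
$$\Phi_x(\xi,\zeta):=\begin{pmatrix}M\xi-Q\zeta+g_x(\xi-\zeta)\\M\zeta-Q\xi-h_x(\xi-\zeta)\end{pmatrix}.$$
Its matrix is
$$\begin{pmatrix}M+g'(x)&-Q-g'(x)\\-Q-h'(x)&M+h'(x)\end{pmatrix}.$$
This matrix has nonpositive off-diagonal entries, and it maps $(w,w)>0$ to $(\Lambda\mathbf 1,\Lambda\mathbf 1)>0$. It is therefore a nonsingular M-matrix, so its inverse is nonnegative.

Let $y(x)=(\xi,\zeta)$ be the zero of $\Phi_x$. Subtracting the two block equations gives the Newton equation for $F$, so $\xi-\zeta=z(x)$.

We first bound $y(x)$ from below. We have $z(x^*)=x^*$, $g_x(x^*)\le g(x^*)$, and $h_x(x^*)\ge h(x^*)$. Hence
$$\Phi_x(y(x^*))\le\Phi_{x^*}(y(x^*))=0,$$
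and therefore $y(x)\ge y(x^*)$ for all $x\in\Omega$.

Next, put $x:=x^k$, $x^+:=x^{k+1}$, and $z:=z(x^k)$. Then
$$g_{x^+}(z)-g_x(z)=\big(g(x^+)-g_x(x^+)\big)+\big(g'(x^+)-g'(x)\big)(z-x^+).$$
The first term is nonnegative by convexity. The second is nonnegative because $g_i'$ is nondecreasing and $x_i^+$ lies between $x_i$ and $z_i$. The same argument applies to $-h$. Consequently,
$$\Phi_{x^+}(y(x))\ge\Phi_x(y(x))=0,$$
which gives $y(x^+)\le y(x)$.

Thus $\{y(x^k)\}$ is nonincreasing and bounded below. It converges, and so does $\{z(x^k)\}$. □

**Theorem 5** *Let Assumption 2 hold, and let $\sum_k\Delta_k=\infty$. Then the iteration (16) converges to $x^*$ from every $x^0\in\Omega$. If $\inf_k\Delta_k>0$, the convergence is Q-superlinear. In particular, if Assumption 2 holds with $\Omega=\mathbb R^n$, the undamped Newton method is globally convergent.*

*Proof* In (16), each component of $x^k$ moves towards the corresponding component of $P_\Omega(z(x^k))$. It stops when it arrives there or when it has travelled the distance $\Delta_k$. So Lemma 6 applies, and $z(x^k)\to\bar z$ for some $\bar z$.

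Put $\bar x:=P_\Omega(\bar z)$, and let $\delta>0$. For all large $k$, we have $\|P_\Omega(z(x^k))-\bar x\|\le\delta$, and hence
$$\|x^{k+1}-\bar x\|\le\max\{\delta,\ \|x^k-\bar x\|-\Delta_k\}.$$
Since $\sum_k\Delta_k=\infty$ and $\delta$ is arbitrary, we get $x^k\to\bar x$. By continuity, $\bar z=z(\bar x)$.

It remains to exclude a spurious limit on the boundary. Let $d:=\bar z-\bar x$ and $v:=\bar x-x^*$. If $d_i>0$, then $\bar x_i=u_i$, and if $d_i<0$, then $\bar x_i=l_i$. Thus $d_iv_i\ge0$ for all $i$. With $\varphi:=g+h$, subtracting $F(x^*)=0$ from the Newton equation at $\bar x$ gives

$$A(d+v)+\big(\varphi(\bar x)-\varphi(x^*)\big)+\varphi'(\bar x)d=0.\tag{17}$$

Suppose that $d+v\ne0$, and let $i$ maximize $|d_i+v_i|/w_i$. Since $\langle A\rangle w>0$, the number $(A(d+v))_i$ is nonzero and has the sign of $d_i+v_i$. Because $d_iv_i\ge0$, each of the other two terms in row $i$ of (17) has the same sign or vanishes. This contradicts (17). Hence $d+v=0$, and $d_iv_i\ge0$ forces $v=0$.

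Finally, if $\inf_k\Delta_k>0$, the radius is eventually inactive. Then $\|x^{k+1}-x^*\|\le\|z(x^k)-x^*\|=o(\|x^k-x^*\|)$ by the local theory of Newton's method. □

### 5.2 Two examples

The first example shows that the complexity bound of Corollary 1 fails for (16), whatever radii are chosen.

**Example 1** Let $\Omega:=[0,2]^n$, and define
$$F_i(x):=x_i-x_{i-1}+\chi(x_i),\qquad x_0:=2,\qquad\chi(t):=\frac1n-\frac1{2n}e^{-8n^2t}.$$
Since $0<\chi\le1/n$ on $[0,\infty)$, the solution satisfies $1\le x_i^*\le2$. Assumption 2 holds with $g=0$, and $\kappa(A)=n$.

Every tangent of the concave function $\chi$ is positive on $[0,\infty)$. Hence every Newton point satisfies $z_i\le\max\{0,z_{i-1}\}\le2$, where $z_0:=2$. Suppose that $x_i^k=0$ for all $i>k$. Then
$$z_i(x^k)=\frac{z_{i-1}(x^k)-1/(2n)}{1+4n}\qquad\forall i>k .$$
This gives $z_{k+1}(x^k)<1/(2n)$ and $z_i(x^k)<0$ for $i>k+1$. Therefore $x_i^{k+1}=0$ for all $i>k+1$.

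Starting from the origin, (16) thus has error at least one for all $k<n$. Corollary 1 reaches any fixed accuracy on this problem with $O(\ln^2(2n))$ linear systems.

The second example shows that the constant one in the diagonal dominance condition of Theorem 5 cannot be increased.

**Example 2** Let
$$A:=\begin{pmatrix}1&a\\-a&1\end{pmatrix}.$$
This is an H-matrix for $0\le a<1$. Fix instead any $a>1$, and choose $K>0$ so large that $c:=K/(1+a^2+K)$ satisfies $c<1<ac$.

Let $\varphi_1=\varphi_2$ be odd, nondecreasing, of class $C^1$, and convex on $[0,\infty)$. Choose this function equal to $K\max\{t-1,0\}$ for $t\ge0$, except on a small closed interval around $1$ that contains neither $c$ nor $ac$. Then $F(0)=0$, and $\varphi$ has the splitting required in Assumption 2.

At $x^0:=(c,ac)$, the Newton equations are
$$z_1+az_2=0,\qquad-az_1+z_2+K(z_2-1)=0 .$$
Their solution is $z(x^0)=(-ac,c)$, which is $x^0$ rotated by a right angle. Since $F$ commutes with this rotation, (16) has a cycle of length four for $\Omega=[-a,a]^2$ and all radii $\Delta_k\ge a+1$.

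## 6 Final remarks

For mildly nonlinear problems with an H-matrix with positive diagonal, bounded box constraints and arbitrary monotone diagonal nonlinearities cost only a polylogarithmic number of linear systems. The method keeps the $\ell_\infty$ trust region and the projected Newton step of [19]. It changes the model, and it replaces the ratio test by a radius rule. For the smaller class in Assumption 2, the original step converges globally without a safeguard, although it can need $n$ iterations.

All results use the fact that each nonlinearity depends on a single scalar argument. They do not cover general $\ell_\infty$-contractions or general systems (1). We do not know whether the factor $\ln\kappa$ in Theorem 1 is necessary. No numerical experiments have been carried out, so the practical value of the averaged model remains to be tested.
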